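# No Sampling Strategy Beats Independent Sampling: The Tight Complexity of SGD under Expected Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected smoothness (ES) framework gives each sampling scheme its own convergence bound for stochastic gradient descent (SGD), but does not say whether another scheme could be much faster. We answer this question for smooth nonconvex finite sums. Let the $n$ components be $L_i$-smooth and bounded below, with an $L$-smooth average, initial gap at most $\Delta$, and heterogeneity at most $\Gamma$. Over all sampling strategies, the worst-case number of component gradients that SGD needs to reach an $\epsilon$-stationary point is

$$
\Theta\left(\frac{L\Delta}{\epsilon^2}\sum_{i=1}^n\min\left\{1,\frac{L_i(\Delta+\Gamma)}{n\epsilon^2}\right\}\right).
$$

Independent sampling with a constant step size attains this value. The lower bound holds on a single problem for every choice of mini-batches, nonnegative weights, step sizes, and heavy-ball momentum parameters, even if they are chosen with full knowledge of the objective. Hence no rule for ordering, weighting, or selecting data gives SGD the complexity of variance reduction. We also determine the complexity under interpolation and the Polyak–Łojasiewicz condition, where a product of two condition numbers is unavoidable.

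## 1 Introduction

### 1.1 Background

SGD [20] minimizes $f=\frac1n\sum_{i=1}^nf_i$ using a few component gradients at each step. A large literature concerns how those components should be chosen.

**Sampling strategies.** Proposals include importance sampling [23], random reshuffling [16], gradient-balanced orderings [14], weighted coresets [15], and increasing batch sizes [21]. All of them step along a nonnegative combination of component gradients, and all can be combined with heavy-ball momentum [18].

**Expected smoothness.** Gower et al. [8] encode a sampling scheme by a random weight vector. Khaled and Richtárik [11] developed the nonconvex theory, in which a scheme enters the bound through three constants $(A,B,C)$. Kawamoto and Iiduka [10] derived sampling-specific bounds for general step-size schedules. They also trained ResNet-18 with four samplers and obtained almost identical learning curves, which they call a macroscopic equivalence.

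**Variance reduction.** SPIDER [6] and PAGE [12] change the update itself by subtracting gradients taken at earlier points. For $L$-smooth components they need $O(n+\sqrt nL\Delta/\epsilon^2)$ gradients. This can be a factor of order $\sqrt n$ below the ES bounds.

### 1.2 Motivation

**Limitation 1 of the ES analyses [10, 11].** These analyses compare upper bounds for a few unbiased schemes whose draws are independent across iterations. A biased, correlated, or adaptive sampler might be polynomially faster.

**Limitation 2 of existing lower bounds.** The $\epsilon^{-4}$ bounds in [2, 5] fix the noise distribution, so the method cannot choose its data. Bounds for general finite-sum algorithms [17, 24] also apply to variance reduction, so they cannot separate it from SGD. Bounds for arbitrary permutations [4, 19] concern constant-step methods that use each component once per epoch.

**Our motivation.** The observation in [10] suggests asking how much the best conceivable sampler can gain. We therefore give the sampler all information for free and charge it only for the gradients that enter the update.

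### 1.3 Contributions

- We determine the complexity of SGD over all sampling strategies and heavy-ball parameters, for every $n$ and every profile $(L_1,\dots,L_n)$ (**Theorem 3.1**). When the $L_i$ are equal, all three schemes analyzed in [10, 11] are optimal once their batch sizes are tuned.
- We prove the corresponding result under interpolation and the Polyak–Łojasiewicz (PL) condition (**Theorem 3.2**). Khaled and Richtárik [11, Section 5.2] asked whether the product of condition numbers in their bound is an artifact. It is inherent to SGD, whatever the sampler.
- Under bounded variance, the lower bound holds even if the components differ only by linear functions (**Corollary 3.1**).

**Table 1.** Worst-case number of component gradients for the best sampling strategy, up to absolute constants.

| Problem class | Goal | Complexity |
|---|---|---|
| $L_i$-smooth components, bounded below | $\Vert\nabla f\Vert\le\epsilon$ | $\frac{L\Delta}{\epsilon^2}\sum_i\min\{1,\frac{L_i(\Delta+\Gamma)}{n\epsilon^2}\}$ |
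| $L_i=\bar L$, interpolation, $\mu$-PL | $f-f^\star\le\epsilon$ | $\frac L\mu\min\{n,\frac{\bar L}\mu\}\log\frac\Delta\epsilon$ |
| $L$-smooth components, variance at most $\sigma^2$ | $\Vert\nabla f\Vert\le\epsilon$ | $\frac{L\Delta}{\epsilon^2}\min\{n,1+\frac{\sigma^2}{\epsilon^2}\}$ |

The upper bounds follow from known arguments [7, 11]. The lower bounds are the new results.

## 2 Stochastic Minimization Problem and Assumptions

We write $\Vert\cdot\Vert$ for the Euclidean and operator norms, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only. Hessians of functions with locally Lipschitz gradients are understood almost everywhere.

**Stochastic minimization problem.** We minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$ from a point $x_0$. A weight vector $v\in[0,\infty)^n$ defines $f_v=\frac1n\sum_iv_if_i$.

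**Assumption 1 (Smoothness).** Each $f_i$ is $L_i$-smooth with $L_i>0$, and $f$ is $L$-smooth with $0<L\le\bar L:=\frac1n\sum_iL_i$.

The restriction $L\le\bar L$ loses nothing, since $f$ is always $\bar L$-smooth.

**Assumption 2 (Lower boundedness).** Each $f_i^{\inf}:=\inf f_i$ is finite. With $f^\star:=\inf f$,

$$
f(x_0)-f^\star\le\Delta,\qquad \Delta^{\inf}:=f^\star-\frac1n\sum_{i=1}^nf_i^{\inf}\le\Gamma .
$$

The case $\Gamma=0$ is interpolation.

**Definition 2.1 (Runs and their cost).** A *run* is any sequence

$$
d_k=\beta_kd_{k-1}+\nabla f_{v_k}(x_k),\qquad x_{k+1}=x_k-\eta_kd_k\qquad(0\le k<K),\tag{1}
$$

with $d_{-1}=0$, $v_k\in[0,\infty)^n$, and $\beta_k,\eta_k\in[0,\infty)$. Its *cost* is $\sum_{k<K}|\operatorname{supp}v_k|$. An *output* is any point $\hat x$ in the affine hull of $x_0,\dots,x_K$.

The parameters may be unbounded and may be chosen in any way. Thus (1) covers all the sampling strategies in Section 1.1. It also covers per-example clipping, normalization, scalar adaptive step sizes, line searches, gradient accumulation, and momentum restarts.

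### 2.1 Expected Smoothness of Tuned Sampling Schemes

Define

$$
b(\theta):=\sum_{i=1}^n\min\{1,\theta L_i/n\}.
$$

This function is nondecreasing, satisfies $b(t\theta)\ge t\,b(\theta)$ for $0\le t\le1$, and is at least $1$ for $\theta\ge1/\bar L$.

**Proposition 2.1 (ES for tuned sampling).** Let Assumptions 1 and 2 hold and let $\theta\ge1/\bar L$. Draw $v$, with the usual unbiased weights, by one of the following schemes:

1. independent sampling with probabilities $p_i=\min\{1,\theta L_i/n\}$;
2. sampling with replacement, with $q_i=L_i/(n\bar L)$ and $\tau=\lceil\theta\bar L\rceil$ draws;
3. if the $L_i$ are equal, $\tau$-nice sampling (a uniform $\tau$-subset) with $\tau=\min\{n,\lceil\theta\bar L\rceil\}$.

Then $\mathbb E|\operatorname{supp}v|\le2b(\theta)$ and

$$
\mathbb E\Vert\nabla f_v(x)\Vert^2\le\Vert\nabla f(x)\Vert^2+\frac2\theta\big(f(x)-f^\star+\Gamma\big).\tag{2}
$$

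*Proof.* By [11, Proposition 3], also derived in [10], each scheme satisfies the ES inequality

$$
\mathbb E\Vert\nabla f_v\Vert^2\le2A(f-f^\star)+B\Vert\nabla f\Vert^2+C
$$

with $B\le1$ and $C=2A\Delta^{\inf}$. The respective values of $A$ are

$$
\max_i\frac{(1-p_i)L_i}{np_i},\qquad\max_i\frac{L_i}{\tau nq_i},\qquad\frac{(n-\tau)\bar L}{\tau(n-1)},
$$

the last being $0$ if $\tau=n$. Each is at most $1/\theta$. In each scheme, index $i$ is used with probability at most $\min\{1,2\theta L_i/n\}$. ∎

### 2.2 A Gated Chain

The hard problems have two blocks of variables, $x=(z,y)\in\mathbb R^T\times\mathbb R^{m+1}$. The coordinates of $z$ must be activated in order, and a new one becomes available only while $y$ is close to zero. Sampled gradients push $y$ away from zero in a direction that a small part of the data cannot reverse.

Fix integers $\kappa\ge10$, $T\ge\kappa+5$, and $m\ge1$. Put

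$$
s_j=e^{-j/\kappa},\qquad z^{(l)}=(2s_1,\dots,2s_{l-1},0,\dots,0),\qquad x^\star=(z^{(T+1)},0).
$$

Define subspaces $V_J$ and *gates* $\mathcal G_l$ by

$$
V_J=\{(z,y):z_j=0\text{ for }j>J\},
$$

$$
\mathcal G_l=\{(z,y)\in V_{l-1}:\Vert z-z^{(l)}\Vert\le s_l/2,\ \Vert y\Vert\le s_l/2\}.
$$

**Proposition 2.2 (Gated chain).** There is a continuous function $\Psi\ge0$ that vanishes only at $x^\star$. Away from $x^\star$, its gradient is locally Lipschitz and the following hold, where $M\ge1$ is an absolute constant.

- **(P1)** $\Psi\ge\Vert y\Vert$, $\Psi(0)\le3\kappa$, $\Vert\nabla\Psi\Vert^2\lesssim\kappa$, and $\Psi\Vert\nabla^2\Psi\Vert\lesssim\kappa$.
- **(P2)** $\Vert\nabla\Psi\Vert\gtrsim1$, and $\nabla_y\Psi$ is a nonnegative multiple of $y$.
- **(P3)** If $1\le l\le T$ and $x\in V_{l-1}$, then $\nabla\Psi(x)\in V_l$. Moreover, $\nabla\Psi(x)\in V_{l-1}$ unless $x\in\mathcal G_l$.
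- **(P4)** If $4\le J\le T-\kappa-1$ and $x\in V_J$, then $\Psi(x)\ge\kappa s_J/4$, $\Vert\nabla_y\Psi(x)\Vert\le M$, and $|\partial_{z_j}\Psi(x)|\le M$ for $J-3\le j\le J$.

The proof is in Appendix B.

### 2.3 Noise Vectors and Grouping

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Let $\pi_1,\dots,\pi_m>0$ sum to one, and put $\nu=102M$. Define

$$
a_r=\nu\left[\frac1{\sqrt m}\Big(e_r-\frac1m\sum_{t=1}^me_t\Big)+\Big(\pi_r-\frac1m\Big)e_0\right],\qquad r=1,\dots,m.\tag{3}
$$

Then $\sum_ra_r=0$. However, for $S\subset\{1,\dots,m\}$ with $|S|\le m/2$, the vector $u_S=e_0+\frac2{\sqrt m}\sum_{t\in S}e_t$ satisfies

$$
\Vert u_S\Vert\le2,\qquad\langle u_S,a_r\rangle=\nu\left[\frac2m\Big(1-\frac{|S|}m\Big)+\pi_r-\frac1m\right]\ge\nu\pi_r\quad(r\in S).\tag{4}
$$

We will build functions $h_1,\dots,h_m$ with sum $h$ and distribute them among the $n$ components. Given a partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$ and scales $\alpha,\gamma>0$, set

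$$
\Lambda_r=\frac1n\sum_{i\in I_r}L_i,\qquad f_i(x)=\frac{L_i}{\Lambda_r}\cdot\frac{\gamma^2}\alpha\,h_r\Big(\frac{\alpha x}\gamma\Big)\quad(i\in I_r),\qquad x_0=0.\tag{5}
$$

Then $f(x)=\frac{\gamma^2}\alpha h(\alpha x/\gamma)$ and $\Delta^{\inf}=\frac{\gamma^2}\alpha(\inf h-\sum_r\inf h_r)$. The component $f_i$ is $L_i$-smooth whenever $h_r$ is $(\Lambda_r/\alpha)$-smooth. The map $x\mapsto\alpha x/\gamma$ turns any run on $(f_i)$ into a run on $(h_r)$ of no greater cost.

## 3 Main Result

We first bound the cost of passing the gates. A momentum buffer could have been loaded earlier with gradients that cancel later noise, so the proof must allow an arbitrary buffer.

**Lemma 3.1 (Cost of passing the gates).** Suppose that, for every $r$ and every $x\ne x^\star$,

$$
\nabla h_r(x)=\lambda\pi_r\nabla\Psi(x)+\lambda'(0,a_r)\quad\text{for some }0\le\lambda\le\lambda',\tag{6}
$$

where $\lambda,\lambda'$ may depend on $r$ and $x$. Let $4\le J\le T-\kappa-1$. Then every run on $(h_r)$ that starts at $0$ and costs at most $Jm/16$ stays in $V_J$.

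*Proof.* Let $g_k$ be the weighted gradient used at iteration $k$. Let $k_l$ be the first $k$ with $g_k\notin V_{l-1}$, if there is one. Then $x_k\in V_{l-1}$ for $k\le k_l$. By (P3) and (6), $x_{k_l}\in\mathcal G_l$ and $g_{k_l}\in V_l$. Hence $k_1<k_2<\cdots$.

Suppose that the run leaves $V_J$, so that $k_{J+1}$ exists. We claim that, for $1\le l\le J-3$, the iterations $k_l\le k<k_{l+4}$ use more than $m/2$ distinct components. There are $\lfloor J/4\rfloor$ disjoint windows of this form, so the claim gives a cost above $Jm/16$.

Assume instead that such a window uses only components in a set $S$ with $|S|\le m/2$.

*Step 1: The sampled gradients lie in a narrow cone.* For $x=(z,y)$, put

$$
\omega(x)=\langle u_S,y\rangle,\qquad|x|_*=\max_{l\le j\le l+3}|z_j|,\qquad\mathcal K=\{x:100|x|_*\le\omega(x)\}.
$$

The set $\mathcal K$ is a convex cone. Throughout the window, $x_k\in V_{l+3}$. For $r\in S$, (P4), (4), and (6) give

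$$
|\nabla h_r(x_k)|_*\le\lambda\pi_rM,\qquad\omega(\nabla h_r(x_k))\ge\pi_r(\lambda'\nu-2\lambda M)\ge100\lambda\pi_rM .
$$

Thus $g_k\in\mathcal K$ throughout the window.

*Step 2: The buffer changes sign at most once.* In the window, $\omega(d_k)\ge\beta_k\omega(d_{k-1})$. Once $\omega(d_k)$ is nonnegative, it therefore stays nonnegative. Put $j=l+2$ if $\omega(d_{k_{l+2}})\ge0$, and $j=l$ otherwise. On $\mathcal I=\{k:k_j\le k<k_{j+2}\}$, the numbers $\omega(d_k)$ are then all nonnegative or all negative. Since $x_{k_j}$ and $x_{k_{j+2}}$ lie in gates,

$$
\sum_{k\in\mathcal I}\eta_k|\omega(d_k)|=|\omega(x_{k_j}-x_{k_{j+2}})|\le2s_j.\tag{7}
$$

*Step 3: The buffers are almost parallel.* We show that there are a vector $w$ and scalars $t_k$ with

$$
|d_k-t_kw|_*\le|\omega(d_k)|/100\qquad(k\in\mathcal I).\tag{8}
$$

In the nonnegative case, take $w=d_{\min\mathcal I}$. Unrolling (1) gives $d_k=t_kw+g$ with $t_k\ge0$ and $g\in\mathcal K$. As $\omega(w)\ge0$, we have $\omega(g)\le\omega(d_k)$, and (8) follows.

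In the negative case, take $w=d_{\max\mathcal I}$. Unrolling (1) gives $w=td_k+g$ with $t\ge0$ and $g\in\mathcal K$. As $\omega(w)<0\le\omega(g)$, we have $t>0$ and $\omega(g)/t<|\omega(d_k)|$. Since $d_k-w/t=-g/t$, (8) holds with $t_k=1/t$.

*Step 4: Three consecutive gates are far from collinear.* Form the $2\times2$ matrix whose rows are the coordinates $(z_j,z_{j+1})$ of

$$
(x_{k_{j+1}}-x_{k_j})/s_j\qquad\text{and}\qquad(x_{k_{j+2}}-x_{k_{j+1}})/s_j .
$$

By (7) and (8), it is entrywise within $1/50$ of a matrix of rank at most one.

By the definition of the gates, it is lower triangular, its diagonal entries lie in $[1,3]$, and its remaining entry lies in $[-1,1]$. Its determinant is at least $1$. An entrywise perturbation of size $1/50$ changes the determinant by at most $7/50+2/2500<1$, a contradiction. ∎

**Theorem 3.1 (Complexity of SGD over all sampling strategies).** There is an absolute constant $c\in(0,1)$ with the following property. Let $n\ge1$, $L_1,\dots,L_n>0$, $0<L\le\bar L$, $\Delta>0$, $\Gamma\ge0$, and $0<\epsilon\le\sqrt{cL\Delta}$. Put

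$$
\theta=\frac{\Delta+\Gamma}{\epsilon^2},\qquad N^\star=\frac{L\Delta}{\epsilon^2}\,b(\theta).
$$

**(i)** Under Assumptions 1 and 2, use independent draws from any scheme in Proposition 2.1, with $\beta_k=0$, $\eta_k=1/(8L)$, and $K=\lceil32L\Delta/\epsilon^2\rceil$. The expected cost is at most $66N^\star$, and

$$
\frac1K\sum_{k<K}\mathbb E\Vert\nabla f(x_k)\Vert^2\le\epsilon^2 .
$$

**(ii)** There is a problem satisfying Assumptions 1 and 2, of dimension $d\lesssim L\Delta/\epsilon^2+b(\theta)$, on which every output of every run of cost at most $cN^\star$ satisfies

$$
\Vert\nabla f(\hat x)\Vert\ge2\epsilon .
$$

Part (ii) holds for each run separately. On that problem, a randomized method with $\mathbb E\Vert\nabla f(\hat x)\Vert^2\le\epsilon^2$ must therefore cost more than $cN^\star$ with probability at least $3/4$.

*Proof of (i).* Let $D_k=\mathbb Ef(x_k)-f^\star$. For a constant step size $\eta$, the descent lemma and (2) give

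$$
D_{k+1}\le D_k-\eta\Big(1-\frac{L\eta}2\Big)\mathbb E\Vert\nabla f(x_k)\Vert^2+\frac{L\eta^2}\theta(D_k+\Gamma).\tag{9}
$$

We have $K\le33L\Delta/\epsilon^2$, so $KL\eta^2/\theta\le33/64$. Dropping the gradient term shows that $D_k+\Gamma\le e^{33/64}(\Delta+\Gamma)\le2\theta\epsilon^2$ for $k\le K$. Summing (9) then gives

$$
\frac1K\sum_{k<K}\mathbb E\Vert\nabla f(x_k)\Vert^2\le\frac{2\Delta}{\eta K}+4L\eta\epsilon^2\le\epsilon^2 .
$$

The expected cost is at most $2Kb(\theta)$. ∎

*Proof of (ii).* We construct a normalized problem with parameters $\kappa$, $m$, $\pi$, $R\ge\kappa$, and $\iota\in\{0,1\}$, and choose them at the end.

*Step 1: Construction.* Take $T=2\kappa+1$ and $W=\sqrt{\Psi^2+\kappa^2}$. Away from $x^\star$,

$$
\nabla W=\frac\Psi W\nabla\Psi,\qquad\nabla^2W=\frac\Psi W\nabla^2\Psi+\frac{\kappa^2}{W^3}\nabla\Psi\nabla\Psi^\top,
$$

and $\nabla W$ extends continuously by zero to $x^\star$. Properties (P1), (P2), and (P4) give

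$$
\Vert\nabla^2W\Vert\lesssim1,\quad\Vert\nabla W\Vert^2\lesssim\kappa,\quad W\ge\Vert y\Vert,\quad W(0)\le4\kappa,\quad\Vert\nabla W\Vert\gtrsim1\text{ on }V_\kappa.\tag{10}
$$

To make the components bounded below, let

$$
\ell(t)=\begin{cases}t,&t\ge0,\\t+t^2/2,&-1\le t\le0,\\-1/2,&t\le-1.\end{cases}
$$

Then $\ell(t)\ge t$ and $0\le\ell',\ell''\le1$. Add one variable $\xi\in\mathbb R$, put $\tilde\pi_r=\pi_r+1/m$, and define

$$
Y_r=\pi_rW(x)+\langle a_r,y\rangle-\iota\tilde\pi_r\big(\sqrt{R^2+\xi^2}-R\big),\qquad h_r=R\tilde\pi_r\,\ell\Big(\frac{Y_r}{R\tilde\pi_r}\Big).
$$

At $\xi=0$ we have $\partial_\xi h_r=0$, so every run from the origin keeps $\xi=0$. There,

$$
\nabla_xh_r=\lambda_r\big(\pi_r\nabla W+(0,a_r)\big),\qquad\lambda_r:=\ell'\Big(\frac{Y_r}{R\tilde\pi_r}\Big)\in[0,1].
$$

This has the form (6). By Lemma 3.1, every output of a run of cost at most $\kappa m/16$ lies in $V_\kappa\times\{0\}$.

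*Step 2: The gradient is large on $V_\kappa\times\{0\}$.* Put $\bar\lambda=\sum_r\pi_r\lambda_r$ and $\bar a=\sum_r\lambda_ra_r=-\sum_r(1-\lambda_r)a_r$. Then $\nabla_xh=\bar\lambda\nabla W+(0,\bar a)$.

If $\lambda_r<1$, then $Y_r<0$, so $-\langle a_r,y\rangle>\pi_rW\ge\pi_r\Vert y\Vert$. Consequently,

$$
\langle\bar a,y\rangle\ge(1-\bar\lambda)\Vert y\Vert,
$$

and $\bar\lambda=1$ when $y=0$. It follows that $\Vert\bar a\Vert\ge1-\bar\lambda$ and, by (P2), that $\langle\bar a,\nabla_yW\rangle\ge0$. By (10),

$$
\Vert\nabla h\Vert^2\ge\bar\lambda^2\Vert\nabla W\Vert^2+(1-\bar\lambda)^2\ge c_1^2\tag{11}
$$

for an absolute constant $c_1\in(0,1]$.

*Step 3: Smoothness.* Let $w$ be a unit vector, and let $w_r$ denote its $y_r$-coordinate. By (3) and (10),

$$
\Vert\nabla^2Y_r\Vert\lesssim\pi_r+\frac{\tilde\pi_r}R,\qquad\langle\nabla Y_r,w\rangle^2\lesssim\pi_r^2\kappa+\tilde\pi_r^2+\frac{w_r^2}m .
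$$

We have $\nabla^2h_r=\ell'\,\nabla^2Y_r+\ell''\,\nabla Y_r\nabla Y_r^\top/(R\tilde\pi_r)$. Since $R\ge\kappa$ and $\tilde\pi_r\ge\max\{\pi_r,1/m\}$,

$$
|w^\top\nabla^2h_r\,w|\lesssim\pi_r+\frac{\tilde\pi_r+w_r^2}R .
$$

Now $\sum_r\tilde\pi_r=2$ and $\sum_rw_r^2\le1$. Hence, for an absolute constant $M_1\ge1$,

$$
h\text{ is }M_1\text{-smooth},\qquad h_r\text{ is }\frac{M_1}2\Big(\pi_r+\frac1R\Big)\text{-smooth}.\tag{12}
$$

*Step 4: Initial gap and heterogeneity.* We have $h(0)=W(0)\le4\kappa$ and $\sum_r\inf h_r\ge-R$.

- If $\iota=0$, then $h\ge\sum_rY_r=W\ge0$. The initial gap is at most $4\kappa$, and the heterogeneity is at most $5R$.
- If $\iota=1$, all the $h_r$ attain their minima $-R\tilde\pi_r/2$ at $x=0$ for large $\xi$. The initial gap is at most $4\kappa+R$, and the heterogeneity is zero.

*Step 5: Choice of parameters.* Set

$$
\alpha=\frac L{M_1},\qquad\gamma=\frac{2\epsilon}{c_1},\qquad\kappa=\Big\lfloor\frac{\alpha\Delta}{5\gamma^2}\Big\rfloor,\qquad R=\kappa\max\Big\{1,\frac\Gamma\Delta\Big\}.
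$$

Take $\iota=1$ if $\Gamma<\Delta$, and $\iota=0$ otherwise. For small enough $c$, we have $\kappa\ge10$, $\kappa\asymp L\Delta/\epsilon^2$, and $R/L\asymp\theta$.

Give index $i$ the mass $\min\{1,RL_i/(nL)\}$. The total mass is $b(R/L)\ge1$. Scan the indices, closing a group as soon as its mass reaches $1$, and add any leftover indices to the last closed group. The resulting $m$ groups satisfy

$$
m\le b(R/L)\le2m+1,\qquad\Lambda_r\ge L/R .
$$

In particular, $m\asymp b(\theta)$. Take $\pi_r=\Lambda_r/\bar L$ and define the $f_i$ by (5).

Since $\frac L2(\pi_r+1/R)\le\Lambda_r$, (12) gives Assumption 1. Since $5\kappa\gamma^2/\alpha\le\Delta$, Step 4 gives Assumption 2. By Step 1 and (11), every output of a run of cost at most $\kappa m/16\asymp N^\star$ has gradient norm at least $\gamma c_1=2\epsilon$. The dimension is $2\kappa+m+3$. ∎

We next consider linear convergence. The function $f$ is *$\mu$-PL* if $\Vert\nabla f(x)\Vert^2\ge2\mu(f(x)-f^\star)$ for all $x$.

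**Theorem 3.2 (Interpolation and the PL condition).** There is an absolute constant $c\in(0,1/3)$ with the following property. Let $L_1=\dots=L_n=\bar L\ge L$, $\Gamma=0$, $0<\mu\le cL$, and $0<\epsilon\le c\Delta$. Put

$$
N^\star_{\rm PL}=\frac L\mu\min\Big\{n,\frac{\bar L}\mu\Big\}\log\frac\Delta\epsilon .
$$

**(i)** Let Assumptions 1 and 2 hold and let $f$ be $\mu$-PL. Any scheme in Proposition 2.1, with $\theta=1/\mu$, $\beta_k=0$, and $\eta_k=1/(2L)$, achieves $\mathbb Ef(x_K)-f^\star\le\epsilon$ at expected cost $\lesssim N^\star_{\rm PL}$.

**(ii)** There is a $\mu$-PL problem satisfying Assumptions 1 and 2 on which every output of every run of cost at most $cN^\star_{\rm PL}$ satisfies $f(\hat x)-f^\star\ge4\epsilon$.

*Proof of (i).* Inequality (9) and the PL condition give $D_{k+1}\le(1-\mu/(2L))D_k$. Take $K=\lceil(2L/\mu)\log(\Delta/\epsilon)\rceil$, and note that $b(1/\mu)=\min\{n,\bar L/\mu\}$. ∎

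*Proof of (ii).* *Step 1: Construction.* Take $\pi_r=1/m$ and $t_r=m\langle a_r,y\rangle$. In this proof, $\mathbb E$ and $\operatorname{Var}$ refer to a uniform index $r$. By (3), $\mathbb Et_r=0$ and $\mathbb Et_r^2\le\nu^2\Vert y\Vert^2$. Define

$$
h_r=\frac{(t_r+\Psi)_+^2+(t_r-\Psi)_+^2}{2m\kappa}.
$$

These functions are nonnegative and vanish at $x^\star$, so interpolation holds. Put

$$
Q_r=(t_r+\Psi)_++(t_r-\Psi)_+,\qquad P_r=(t_r+\Psi)_+-(t_r-\Psi)_+=\min\{Q_r,2\Psi\}.
$$

Then $\kappa\nabla h_r=P_r\pi_r\nabla\Psi+Q_r(0,a_r)$. This has the form (6) and extends continuously by zero to $x^\star$.

*Step 2: Smoothness.* By (P1) and $P_r\le2\Psi$, every unit vector $w$ satisfies

$$
|w^\top\nabla^2h_r\,w|\lesssim\frac{\kappa+\langle\nabla t_r,w\rangle^2}{m\kappa}.
$$

Also, $\sum_r\langle\nabla t_r,w\rangle^2\le\nu^2m$. Hence, for an absolute constant $M_2$, the sum $h$ is $M_2$-smooth and each $h_r$ is $\frac{M_2}4(\frac1m+\frac1\kappa)$-smooth.

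*Step 3: The PL inequality.* Let $x\neq x^\star$ and $\bar a=\sum_rQ_ra_r$. Then $\kappa\nabla h=(\mathbb EP_r)\nabla\Psi+(0,\bar a)$, and (3) gives $\Vert\bar a\Vert^2=\nu^2\operatorname{Var}Q_r$. Since $Q_r$ is a nondecreasing function of $t_r$ and $\mathbb Et_r=0$, we have $\langle\bar a,y\rangle=\mathbb E[Q_rt_r]\ge0$. By (P2),

$$
\kappa^2\Vert\nabla h\Vert^2\gtrsim(\mathbb EP_r)^2+\operatorname{Var}Q_r.\tag{13}
$$

Since $\Psi\ge\Vert y\Vert$, we have $\mathbb EQ_r\le\Psi+2\mathbb E|t_r|\le3\nu\Psi$. The map $\min\{\cdot,2\Psi\}$ is $1$-Lipschitz, so

$$
\mathbb EP_r+\sqrt{\operatorname{Var}Q_r}\ge\min\{\mathbb EQ_r,2\Psi\}\ge\frac2{3\nu}\,\mathbb EQ_r .
$$

The right side of (13) is therefore $\gtrsim\mathbb EQ_r^2\ge2\kappa h$. Thus $\Vert\nabla h\Vert^2\ge2c_2h/\kappa$ everywhere, for an absolute constant $c_2>0$.

*Step 4: Choice of parameters.* Set

$$
\alpha=\frac L{M_2},\quad\kappa=\Big\lfloor\frac{c_2\alpha}\mu\Big\rfloor,\quad m=\min\Big\{n,\Big\lfloor\frac{\kappa\bar L}L\Big\rfloor\Big\},\quad J=\Big\lfloor\frac\kappa4\log\frac\Delta\epsilon\Big\rfloor,
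$$

and $T=J+\kappa+1$. For small enough $c$, we have $\kappa\ge10$ and $J\ge4$. Split the indices into $m$ groups of size at least $n/(2m)$. Apply (5), choosing $\gamma$ so that $f(0)=\Delta$.

Since $\frac L4(\frac1m+\frac1\kappa)\le\frac{\bar L}{2m}\le\Lambda_r$, Step 2 gives Assumption 1. Step 3 shows that $f$ is $\mu$-PL.

By Lemma 3.1, a run of cost at most $Jm/16\asymp N^\star_{\rm PL}$ stays in $V_J$. Jensen's inequality gives $h\ge\Psi^2/(2\kappa)$, with equality at the origin. By (P1) and (P4), every output satisfies

$$
f(\hat x)-f^\star\ge\frac{s_J^2}{144}\Delta\ge\frac{\sqrt{\epsilon\Delta}}{144}\ge4\epsilon,
$$

provided $c\le576^{-2}$. ∎

**Corollary 3.1 (Bounded variance).** There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $L,\Delta>0$, $\sigma\ge0$, and $0<\epsilon\le\sqrt{cL\Delta}$. Then there is an $L$-smooth $f=\frac1n\sum_if_i$ such that $f(0)-f^\star\le\Delta$, each $f_i-f$ is linear with gradient norm at most $\sigma$, and every run from $0$ of cost at most

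$$
c\,\frac{L\Delta}{\epsilon^2}\min\Big\{n,1+\frac{\sigma^2}{\epsilon^2}\Big\}
$$

has $\Vert\nabla f(\hat x)\Vert\ge2\epsilon$ at every output.

The proof is in Appendix C. The standard analysis [7], with uniform mini-batches of size $\min\{n,1+\lceil2\sigma^2/\epsilon^2\rceil\}$, matches this bound.

**Remark 3.1 (Separation from variance reduction).** Take $L_i=L$, $\Gamma=0$, and $n\asymp L\Delta/\epsilon^2$. Every method of the form (1) needs $\Omega(n^2)$ gradients in the worst case, whereas SPIDER and PAGE need $O(n^{3/2})$. The known guarantees for reshuffling and gradient balancing [14, 16] are consistent with this, since they contain a term $nL\Delta/\epsilon^2$.

**Remark 3.2 (Product of condition numbers).** Uniform single-component sampling has ES constant $A=\bar L$. For $n\ge\bar L/\mu$, Theorem 3.2 gives the complexity $(L/\mu)(A/\mu)\log(\Delta/\epsilon)$. This is the product in [11, Corollary 2]. Under convexity it can be replaced by a sum [11, Corollary 3], so the two settings do differ.

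**Remark 3.3 (Role of the dimension).** By Carathéodory's theorem for cones, $\nabla f(x)$ is a nonnegative combination of at most $d$ component gradients. A fully informed sampler can thus run gradient descent at cost $d$ per step, and Theorem 3.1(ii) requires $d\gtrsim b(\theta)$. When $b(\theta)\gtrsim L\Delta/\epsilon^2$, the dimension of our construction is optimal up to a constant.

## 4 Related Work

The sampling-vector formalism and the ES inequalities come from [8, 11]. Capped inclusion probabilities of the kind used in Proposition 2.1 appear in work on optimal independent sampling, such as [9]. The question studied here was prompted by the bounds and experiments of Kawamoto and Iiduka [10].

The closest lower bounds are those of Drori and Shamir [5] and Cha, Lee, and Yun [4]. The former allow a class of adaptive step sizes under a prescribed noise distribution. The latter, extending [19], allow arbitrary permutations with a constant step size on strongly convex and PL problems. Definition 2.1 leaves the indices, batch sizes, weights, step sizes, and momentum free at the same time. Arjevani [1] identified a different obstacle to variance reduction, namely not knowing which component was sampled. For smooth convex problems, Liu [13] shows that reshuffling dominates standard SGD.

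Our construction borrows three ideas. Activating one coordinate at a time is the zero-chain technique of [3], adapted to stochastic oracles in [2]. Geometrically shrinking links were used for PL lower bounds by Yue, Fang, and Lin [22]. High-dimensional noise that keeps the iterate away from stationarity appears in [5]. The new ingredients are the gates, the noise vectors (3), and the cone argument in Lemma 3.1. They restrict where the iterates can go, so nothing has to be hidden from the method.

## 5 Conclusions

We determined the complexity of SGD with arbitrary sampling and heavy-ball momentum, up to absolute constants, in three standard nonconvex settings. In each, tuned random mini-batches with a constant step size are optimal. This gives a minimax counterpart to the equivalence of samplers observed in [10].

The results concern the worst case and allow data selection to help on particular problems. They do not show that shuffling attains the optimal bound. They also do not cover negative weights, tables of stored gradients, Nesterov's look-ahead, or coordinate-wise preconditioning. Whether negative weights alone can improve on Theorem 3.1 remains open.

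## Appendix A Auxiliary Lemmas

**Lemma A.1 (Square roots).** If $\Phi\ge0$ is $3$-smooth, then $\Vert\nabla\sqrt\Phi\Vert\le2$ and $\Vert\nabla^2\sqrt\Phi\Vert\le3/\sqrt\Phi$ wherever $\Phi>0$.

*Proof.* The descent lemma gives $\Vert\nabla\Phi\Vert^2\le6\Phi$. Substitute this into

$$
\nabla\sqrt\Phi=\frac{\nabla\Phi}{2\sqrt\Phi},\qquad\nabla^2\sqrt\Phi=\frac{\nabla^2\Phi}{2\sqrt\Phi}-\frac{\nabla\Phi\nabla\Phi^\top}{4\Phi^{3/2}}.\qquad∎
$$

**Lemma A.2 (One link).** Let $\psi(u)=\max\{\min\{u,1\},u/\kappa\}$ for $u\ge0$. Define $\varphi$ by $\varphi(2)=0$ and

$$
\varphi'(t)=\operatorname{sgn}(t-2)\,\psi\big(\operatorname{dist}(t,\{0,2\})\big).
$$

Then $\varphi$ is $1$-smooth and is positive except at $2$. It satisfies $\varphi(0)=1$, $\varphi'(0)=0$, $\varphi\ge1/2$ on $(-\infty,1]$, and

$$
\varphi(t)\le\mathbf 1_{\{t<1\}}+\kappa\varphi'(t)^2,\qquad\varphi'(t)^2\le1+2\varphi(t)/\kappa.\tag{14}
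$$

*Proof.* The functions $\psi$ and $\operatorname{dist}(\cdot,\{0,2\})$ are $1$-Lipschitz, and $\varphi'$ changes sign only at $2$, where it vanishes. This gives smoothness and positivity.

Let $u=\operatorname{dist}(t,\{0,2\})$. We have $\varphi(t)=\int_0^u\psi$ for $t\ge1$ and $\varphi(t)=1+\int_0^u\psi$ for $t\le0$, while $1/2\le\varphi\le1$ on $[0,1]$. Both inequalities in (14) follow from

$$
\frac{u^2}{2\kappa}\le\int_0^u\psi\le u\psi(u)\le\kappa\psi(u)^2\qquad\text{and}\qquad\psi(u)\le\max\{1,u/\kappa\}.\qquad∎
$$

## Appendix B Proof of Proposition 2.2

The scales satisfy

$$
\sum_{j\ge l}s_j^2\le\kappa s_l^2,\qquad\sum_{j=l+1}^{l+\kappa}s_j^2\ge e^{-2}\kappa s_l^2.\tag{15}
$$

**Step 1: A separable function and its perturbation.** Let $F(z)=\sum_{j=1}^Ts_j^2\varphi(z_j/s_j)$. It is $1$-smooth, and $\partial_jF=0$ whenever $z_j=0$. We add small terms that activate the coordinates in order.

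Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Let $E_l(z)$ be the norm of the first $l$ coordinates of $z-z^{(l)}$, and let $z_{>l}=(z_{l+1},\dots,z_T)$. For $1\le l\le T$, define

$$
U_l=-\delta s_l(z_l+s_l)\,\chi\Big(\frac{E_l}{s_l}\Big)\left[1-\chi\Big(\frac{\Vert z_{>l}\Vert}{s_l}\Big)\Big(1-\chi\Big(\frac{\Vert y\Vert}{s_l}\Big)\Big)\right].
$$

The support of $U_l$ lies in $Z_l=\{E_l\le s_l/2\}$. On $Z_l$, the first index $j$ with $z_j<s_j$ is $l$. Hence the closed sets $Z_l$ are disjoint.

The gradient and Hessian of $\chi(\Vert\cdot\Vert)$ are bounded independently of the dimension. We can therefore fix an absolute constant $\delta\in(0,1/16]$ such that

$$
\Vert\nabla U_l\Vert\le s_l/8,\qquad\Vert\nabla^2U_l\Vert\le1/8.\tag{16}
$$

Put $H=F+\sum_lU_l$. It is $2$-smooth. On $Z_l$ we have $F\ge s_l^2/2$ and $-\frac32\delta s_l^2\le U_l\le0$, so

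$$
F/2\le H\le F.\tag{17}
$$

Since $\chi'\le0$ and $z_l+s_l>0$ on $Z_l$, the vector $\nabla_yH$ is a nonnegative multiple of $y$.

**Step 2: A gradient inequality.** We claim that

$$
F\lesssim\kappa\big(\Vert\nabla_zH\Vert^2+\Vert y\Vert^2\big).\tag{18}
$$

If $z_j\ge s_j$ for all $j$, then $\nabla_zH=\nabla F$, and (14) gives the claim.

Otherwise, let $l$ be the first index with $z_l<s_l$. Only $U_l$ can contribute to $\nabla H$. By (14)–(16),

$$
F\le\kappa\Vert\nabla F\Vert^2+\kappa s_l^2,\qquad\Vert\nabla F\Vert\le\Vert\nabla_zH\Vert+s_l/8 .
$$

It thus suffices to prove $\Vert\nabla_zH\Vert+\Vert y\Vert\ge\delta s_l$. This is clear if $\Vert y\Vert\ge s_l/4$. Two cases remain.

- Suppose $E_l\ge s_l/4$. For $j\le l$, the definition of $l$ gives $|\partial_jF|\ge\min\{|z_j-z_j^{(l)}|,s_j\}$. Hence $\Vert\nabla F\Vert\ge\min\{E_l,s_l\}\ge s_l/4$, and $\Vert\nabla_zH\Vert\ge s_l/8$.
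- Suppose $E_l<s_l/4$ and $\Vert y\Vert<s_l/4$. Locally $U_l=-\delta s_l(z_l+s_l)$, and $\partial_lF\le0$. Hence $\partial_{z_l}H\le-\delta s_l$.

**Step 3: Definition of $\Psi$ and proof of (P1).** Set

$$
\Phi=H+\frac{\Vert y\Vert^2}\kappa,\qquad\rho=\sqrt{\Phi/\kappa},\qquad\rho_1=\sqrt{\rho^2+\Vert y\Vert^2},\qquad\Psi=\kappa\rho+\rho_1 .
$$

By (17), $\Psi$ vanishes only at $x^\star$. We have $\Vert y\Vert\le\kappa\rho\le\Psi\le3\kappa\rho$. Also $\Phi(0)\le F(0)\le\kappa$, so $\Psi(0)\le3\kappa$.

Both $\Phi$ and $\rho_1^2$ are nonnegative and $3$-smooth, and $\kappa\rho=\sqrt\kappa\sqrt\Phi$. Lemma A.1 gives $\Vert\nabla\Psi\Vert\lesssim\sqrt\kappa$ and $\Vert\nabla^2\Psi\Vert\le3/\rho+3/\rho_1\le6/\rho$. This proves (P1).

**Step 4: Proof of (P2).** Differentiation gives

$$
\nabla\Psi=\vartheta\,\nabla\Phi+\frac{(0,y)}{\rho_1},\qquad\vartheta=\frac1{2\rho}+\frac1{2\kappa\rho_1}\in\Big[\frac1{2\rho},\frac1\rho\Big].\tag{19}
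$$

Thus $\nabla_y\Psi$ is a nonnegative multiple of $y$, with norm at least $\Vert y\Vert/\rho_1$. If $\Vert y\Vert\ge\rho$, this norm is at least $1/\sqrt2$. Otherwise $\rho_1\le2\rho$, and (17) and (18) give

$$
\Vert\nabla\Psi\Vert^2\ge\frac{\Vert\nabla_zH\Vert^2+\Vert y\Vert^2}{4\rho^2}\gtrsim\frac\Phi{\kappa\rho^2}=1 .
$$

**Step 5: Proof of (P3).** By (19), it suffices to consider $\nabla_zH$. Let $x\in V_{l-1}$. Then $\partial_jF=0$ for $j\ge l$. Consider each $U_p$.

- If $p>l$, then $x\notin Z_p$, so $\nabla U_p(x)=0$.
- If $p<l$, then $U_p$ is even in each $z_j$ with $j\ge l$, so $\nabla U_p(x)\in V_{l-1}$.
- If $p=l$, the square bracket in $U_l$ equals $\chi(\Vert y\Vert/s_l)$ near $x$. Hence $\nabla U_l(x)\in V_l$, and it vanishes unless $E_l\le s_l/2$ and $\Vert y\Vert\le s_l/2$, that is, unless $x\in\mathcal G_l$.

**Step 6: Proof of (P4).** Let $x\in V_J$ with $4\le J\le T-\kappa-1$. Since $\varphi(0)=1$, (15) gives $F\ge e^{-2}\kappa s_J^2$. By (17), $\rho\ge s_J/4$, so $\Psi\ge\kappa s_J/4$.

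Fix $j$ with $J-3\le j\le J$. By (19), it remains to show that $\Vert\nabla_y\Phi\Vert\lesssim\rho$ and $|\partial_{z_j}\Phi|\lesssim\rho$. We have $2\Vert y\Vert/\kappa\le2\rho$ and $s_j\lesssim s_J\lesssim\rho$. By (14) and (17),

$$
|\partial_jF|\le s_j+\sqrt{2F/\kappa}\le s_j+2\rho\lesssim\rho .
$$

Finally, suppose that $x\in Z_l$, which forces $l\le J+1\le T-\kappa$. If $l\ge j$, then $\Vert\nabla U_l\Vert\le s_j/8\lesssim\rho$.

If $l<j$, then $\nabla_yU_l$ and $\partial_{z_j}U_l$ vanish unless $\Vert z_{>l}\Vert\le s_l/2$. In that event, the sum of $s_p^2$ over the indices $p>l$ with $z_p\ge s_p$ is at most $s_l^2/4$. Every other index $p\ge l$ contributes at least $s_p^2/2$ to $F$. By (15), $F\ge\frac12e^{-2}\kappa s_l^2$. Hence $s_l\lesssim\rho$, and (16) gives $\Vert\nabla U_l\Vert\lesssim\rho$. ∎

## Appendix C Proof of Corollary 3.1

Take $T=2\kappa+1$ and $W$ as in (10). Choose absolute constants $M_3$ and $c_3>0$ such that $W$ is $M_3$-smooth and $\Vert\nabla W\Vert\ge c_3$ on $V_\kappa$. Set

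$$
\alpha=\frac L{M_3},\quad\gamma=\frac{2\epsilon}{c_3},\quad\kappa=\Big\lfloor\frac{\alpha\Delta}{4\gamma^2}\Big\rfloor,\quad m=\min\Big\{n,\max\Big\{1,\Big\lfloor\frac{\sigma^2}{9\nu^2\gamma^2}\Big\rfloor\Big\}\Big\}.
$$

For small enough $c$, we have $\kappa\ge10$. Split the indices into $m$ groups with $\pi_r:=|I_r|/n\ge1/(2m)$. Put $h_r=\pi_rW+\langle a_r,y\rangle$ and apply (5) with $L_i=L$.

Then $h=W$, so $f$ is $L$-smooth and its initial gap is at most $4\kappa\gamma^2/\alpha\le\Delta$. For $i\in I_r$, the function $f_i-f$ is linear, with gradient norm $\gamma\Vert a_r\Vert/\pi_r$. This norm is zero if $m=1$, and is otherwise at most $3\nu\gamma\sqrt m\le\sigma$.

The $h_r$ satisfy (6). By Lemma 3.1, a run of cost at most $\kappa m/16$ stays in $V_\kappa$, where $\Vert\nabla f\Vert\ge\gamma c_3=2\epsilon$. Finally, $\kappa m\asymp(L\Delta/\epsilon^2)\min\{n,1+\sigma^2/\epsilon^2\}$. ∎

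## References

1. Arjevani, Y.: Limitations on variance-reduction and acceleration schemes for finite sum optimization. NeurIPS (2017)
2. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Mathematical Programming 199 (2023)
3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming 184 (2020)
4. Cha, J., Lee, J., Yun, C.: Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML (2023)
5. Drori, Y., Shamir, O.: The complexity of finding stationary points with stochastic gradient descent. ICML (2020)
6. Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS (2018)
7. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization 23 (2013)
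8. Gower, R.M., Loizou, N., Qian, X., Sailanbayev, A., Shulgin, E., Richtárik, P.: SGD: General analysis and improved rates. ICML (2019)
9. Horváth, S., Richtárik, P.: Nonconvex variance reduced optimization with arbitrary sampling. ICML (2019)
10. Kawamoto, Y., Iiduka, H.: Convergence analysis of SGD under expected smoothness. arXiv:2510.20608 (2025)
11. Khaled, A., Richtárik, P.: Better theory for SGD in the nonconvex world. arXiv:2002.03329 (2020)
12. Li, Z., Bao, H., Zhang, X., Richtárik, P.: PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML (2021)
13. Liu, Z.: Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005 (2026)
14. Lu, Y., Guo, W., De Sa, C.: GraB: Finding provably better data permutations than random reshuffling. NeurIPS (2022)
15. Mirzasoleiman, B., Bilmes, J., Leskovec, J.: Coresets for data-efficient training of machine learning models. ICML (2020)
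16. Mishchenko, K., Khaled, A., Richtárik, P.: Random reshuffling: Simple analysis with vast improvements. NeurIPS (2020)
17. Peng, Y., Tang, Z., Jia, W.: Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045 (2026)
18. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Computational Mathematics and Mathematical Physics 4 (1964)
19. Rajput, S., Lee, K., Papailiopoulos, D.: Permutation-based SGD: Is random optimal? ICLR (2022)
20. Robbins, H., Monro, S.: A stochastic approximation method. Annals of Mathematical Statistics 22 (1951)
21. Umeda, H., Iiduka, H.: Increasing both batch size and learning rate accelerates stochastic gradient descent. Transactions on Machine Learning Research (2025)
22. Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak-Łojasiewicz functions. COLT (2023)
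23. Zhao, P., Zhang, T.: Stochastic optimization with importance sampling for regularized loss minimization. ICML (2015)
24. Zhou, D., Gu, Q.: Lower bounds for smooth nonconvex finite-sum optimization. ICML (2019)
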